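\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}
\newtheorem{example}{\bf Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ft}{\tilde{F}}
\newcommand{\mt}{\tilde{\bm{m}}}
\newcommand{\yb}{\bar{\bm{y}}}
\newcommand{\tb}{\bar{\tau}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TT}{\mathrm{T}}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for Asynchronous Semi-Decentralized Federated Edge Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-decentralized federated edge learning (SD-FEEL) combines local training at clients with model mixing among edge servers. Sun, Shao, Mao, and Zhang stated a convergence bound for its asynchronous version with heterogeneous clients. That bound is false as printed. We identify six corrections, show that none can be omitted, and give a short, self-contained proof of the corrected bound with smaller constants. The proof applies the polarization identity to the individual local gradients after removing their client-specific offsets. This leaves one negative term that absorbs local drift, staleness, and consensus error together, so no error recursion has to be solved. If a cluster restarts from the same server model up to $\nu$ times, the mixing terms of our result carry an extra factor $\nu$.
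\end{abstract}

\section{Introduction}
In federated learning, clients train a common model while their data stay on their devices \cite{mcmahan}. Semi-decentralized federated edge learning (SD-FEEL) groups the clients around several edge servers, which average models with their neighbors \cite{castiglia,journal}. To keep slow devices from delaying the others, Sun, Shao, Mao, and Zhang \cite{source} let clients take different numbers of local steps and work from stale models. Their Theorem~1 bounds the average squared gradient norm for smooth nonconvex losses.

Such a bound requires control of the distance between the local models and the average model. This distance is bounded by past gradients, and with heterogeneous data those gradients are usually bounded by the distance again. The proof sketched in \cite{source} treats local drift, staleness, and consensus error in turn and omits the details; a journal version is \cite{journal}. Related analyses include that of Wang \emph{et al.} \cite{fednova} for unequal local steps at one server, and that of Koloskova \emph{et al.} \cite{koloskova}, which couples a descent recursion with a consensus recursion on changing graphs. Neither allows stale models. Lian \emph{et al.} \cite{lian} and Even \emph{et al.} \cite{even} allow both delays and mixing, and sample the active nodes at random to obtain convergence on heterogeneous data. Recently, Alghunaim \cite{alghunaim} reduced the convex analysis of gradient tracking on changing graphs to coupled one-step recursions.

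In this paper, we avoid the circular estimate. From each local gradient we subtract the offset between that client's gradient and the global gradient at the average model. The corrected gradients have the same mean as the original ones, and they differ from them by at most the heterogeneity constant in root mean square. Polarizing \emph{before} averaging puts their mean square into the descent inequality with a negative sign. Each error is then bounded once, by the Cauchy--Schwarz inequality, and absorbed by this term.

The ingredients have earlier sources. For identically distributed data, worker-by-worker polarization and the unrolling of the consensus error appear in the work of Wang and Joshi \cite{coop}. The correction has the form of the control variates in SVRG \cite{svrg} and SCAFFOLD \cite{scaffold}, although here it enters only the analysis. The three-part splitting of the error is from \cite{source}, and the reweighted objective is from \cite{fednova}. Our contribution is to combine them into a proof without a feedback step.

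The statement in \cite{source} cannot be proved verbatim, because it has counterexamples. Most importantly, the iteration optimizes a reweighted loss when clusters differ in their average number of local steps. Corollary~\ref{cor} recovers the printed inequality and learning-rate condition, with their numerical coefficients, after six necessary corrections. One further change is not shown to be necessary: the factor $\nu$ that appears when server models are reused.

Section~\ref{sec:system} fixes the notation and Section~\ref{sec:training} specifies the iteration. Section~\ref{sec:analysis} contains the whole proof. The counterexamples are in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:system}
The clients are partitioned into clusters $\mathcal{C}_1,\dots,\mathcal{C}_D$, each with one server. Client $i$ has a loss $F_i:\mathbb{R}^M\to\mathbb{R}$ and holds a fraction $m_i>0$ of the data, so the global loss is $F=\sum_i m_iF_i$. Put $\tilde m_d=\sum_{i\in\mathcal{C}_d}m_i$, let $\mt$ be the column vector of these numbers, and put $\hat m_i=m_i/\tilde m_d$. Whenever $i$ and $d$ occur together, $d$ is the cluster of $i$.

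Client $i$ takes $\tau_i\ge1$ local steps, in proportion to its speed. We write
\begin{gather*}
\tau=\max_i\tau_i,\qquad \tau_{\min}=\min_i\tau_i,\qquad H=\tau/\tau_{\min},\\
\tb_d=\sum_{i\in\mathcal{C}_d}\hat m_i\tau_i,\qquad \tb=\sum_d\tilde m_d\tb_d .
\end{gather*}
Server $d$ will scale its update by $\tb_d$. The effective client weights and the effective loss are therefore
\begin{equation}
\pi_i=\frac{m_i\tb_d}{\tb},\qquad \Ft=\sum_i\pi_iF_i .
\end{equation}
The $\pi_i$ sum to one. If all $\tb_d$ are equal, then $\Ft=F$, however large $H$ is.

\section{Asynchronous Training in SD-FEEL}\label{sec:training}
We study the iteration behind Eq.~(11) of \cite{source}, on which the analysis there rests. Every cluster contributes an update in each iteration $k=0,\dots,K-1$, possibly from a stale model. (Example~\ref{ex:event} addresses the other reading, with one cluster per iteration.) The server models $\bm{y}_k^{(d)}$ are the columns of a matrix $\mathbf{Y}_k$, and all start at a fixed $\bm{y}_0$. Delays and mixing matrices are deterministic.

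\subsubsection{Local Model Update}
Cluster $d$ starts from its model of iteration $t(k,d)$, where $\max\{k-\delta,0\}\le t(k,d)\le k$ and the integer $\delta$ is the largest staleness. For $0\le l<\tau_i$,
\begin{equation}\label{eq:local}
\bm{w}_{k,0}^{(i)}=\bm{y}_{t(k,d)}^{(d)},\qquad
\bm{w}_{k,l+1}^{(i)}=\bm{w}_{k,l}^{(i)}-\eta\bm{g}_{k,l}^{(i)},
\end{equation}
where $\bm{g}_{k,l}^{(i)}$ is a stochastic gradient of $F_i$ at $\bm{w}_{k,l}^{(i)}$. All mini-batches are independent.

Let $\nu\ge1$ bound the number of $k$ with $t(k,d)=t$, for every $d$ and every $t\ge1$. We may take $\nu=1$ if no model after the initial one is used twice, for instance if each cluster has its own fixed delay. We may always take $\nu=\delta+1$. This covers the staleness counter of \cite{source}, under which $t(k,d)$ stays constant between broadcasts.

\subsubsection{Intra-cluster Model Aggregation}
An \emph{array} is a family $\bm{x}=(\bm{x}_{k,l}^{(i)})$ of random vectors, one for each local step. Let $\mathbf{S}_k(\bm{x})$ be the matrix whose $d$-th column is
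\[
\tb_d\sum_{i\in\mathcal{C}_d}\frac{\hat m_i}{\tau_i}\sum_{l<\tau_i}\bm{x}_{k,l}^{(i)} .
\]
The servers add $-\eta\mathbf{S}_k(\bm{g})$ to their current models.

\subsubsection{Inter-cluster Model Aggregation}
The servers then mix:
\begin{equation}\label{eq:mix}
\mathbf{Y}_{k+1}=\big(\mathbf{Y}_k-\eta\mathbf{S}_k(\bm{g})\big)\mathbf{P}_k .
\end{equation}
Here $\mathbf{P}_k$ is nonnegative, $\one^\TT\mathbf{P}_k=\one^\TT$, and $\mathbf{P}_k\mt=\mt$. The last condition says that mixing preserves the weighted average, which Eq.~(11) of \cite{source} presupposes.

For a matrix with columns $\bm{x}_d$, let $\|\mathbf{X}\|_{\mt}^2=\sum_d\tilde m_d\|\bm{x}_d\|^2$. For $s<t$, put $\mathbf{Q}_{s,t}=\mathbf{P}_s\cdots\mathbf{P}_{t-1}-\mt\one^\TT$, and let $\rho_{s,t-1}$ be any number such that $\|\mathbf{X}\mathbf{Q}_{s,t}\|_{\mt}\le\rho_{s,t-1}\|\mathbf{X}\|_{\mt}$ for all $\mathbf{X}$.\footnote{For the symmetric matrices of \cite{source}, the spectral norm of $\mathbf{Q}_{s,t}$ used there is a valid choice. This is immediate for uniform $\mt$. Otherwise $\mathbf{Q}_{s,t}$ fixes $\mt-\one/D\ne\bm{0}$, so its spectral norm is at least $1$. The choice $1$ is always valid, because $\mathbf{Q}_{s,t}=(\mathbf{I}-\mt\one^\TT)\mathbf{P}_s\cdots\mathbf{P}_{t-1}$ and neither centering nor mixing increases $\|\cdot\|_{\mt}$.} With all indices in $\{0,\dots,K-1\}$, define
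\begin{gather*}
r_t=\sum_{s<t}\rho_{s,t-1},\quad
\omega_s=\sum_{t>s}\rho_{s,t-1}r_t,\quad
\Omega=\max_s\omega_s,\\
R_1=\frac1K\sum_t r_t^2=\frac1K\sum_s\omega_s,\quad
R_2=\frac1K\sum_t\sum_{s<t}\rho_{s,t-1}^2 .
\end{gather*}

\section{Convergence Analysis}\label{sec:analysis}
The hypotheses on the losses are those of \cite{source}.

\begin{assumption}\label{ass}
Each $\nabla F_i$ is $L$-Lipschitz. Each stochastic gradient is unbiased and has variance at most $\sigma^2$. Moreover, $\|\nabla F_i(\bm{w})-\nabla F(\bm{w})\|\le\kappa$ for all $i$ and $\bm{w}$.
\end{assumption}

All iterates then have finite second moments. For an array $\bm{x}$, define its mean and mean square in iteration $k$ by
\[
\bar{\bm{x}}_k=\sum_i\frac{\pi_i}{\tau_i}\sum_{l<\tau_i}\bm{x}_{k,l}^{(i)},\qquad
|\bm{x}|_k^2=\sum_i\frac{\pi_i}{\tau_i}\sum_{l<\tau_i}\E\|\bm{x}_{k,l}^{(i)}\|^2,
\]
and let $|\bm{x}|^2=\frac1K\sum_k|\bm{x}|_k^2$. Jensen's inequality gives $\E\|\bar{\bm{x}}_k\|^2\le|\bm{x}|_k^2$. By \eqref{eq:mix}, the average model $\yb_k=\mathbf{Y}_k\mt$ satisfies
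\begin{equation}\label{eq:avg}
\yb_{k+1}=\yb_k-\eta\tb\,\bar{\bm{g}}_k .
\end{equation}
We abbreviate $a=\eta^2L^2$, $U_2=\tau(\tau-1)$, and
\[
G=\frac1K\sum_{k}\E\|\nabla\Ft(\yb_k)\|^2,\qquad
\Delta=\Ft(\yb_0)-\E\Ft(\yb_K).
\]

Write $\bm{g}=\bm{f}+\bm{n}$, where $\bm{f}_{k,l}^{(i)}=\nabla F_i(\bm{w}_{k,l}^{(i)})$. An entry of the noise $\bm{n}$ has mean zero given all the other mini-batches. It is thus orthogonal, in mean square, to every vector that does not depend on its mini-batch. In particular, distinct entries of $\bm{n}$ are orthogonal.

The proof is organized around the \emph{corrected gradients}
\begin{equation}\label{eq:z}
\bm{z}_{k,l}^{(i)}=\nabla\Ft(\yb_k)+\bm{e}_{k,l}^{(i)},\qquad
\bm{e}_{k,l}^{(i)}=\bm{f}_{k,l}^{(i)}-\nabla F_i(\yb_k).
\end{equation}
The entries of $\bm{f}-\bm{z}$ are $\nabla F_i(\yb_k)-\nabla\Ft(\yb_k)$, and their $\pi$-weighted mean is zero. Their mean square is at most $\kappa^2$, since centering at $\nabla F(\yb_k)$ instead of at the mean could only increase it. Hence
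\begin{equation}\label{eq:key}
\bar{\bm{f}}_k=\bar{\bm{z}}_k,\qquad
|\bm{f}|_k^2\le(|\bm{z}|_k+\kappa)^2\le\tfrac43|\bm{z}|_k^2+4\kappa^2 .
\end{equation}

The first lemma shows that the decrease of the loss pays for $|\bm{z}|^2$ as well as for $G$.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{ass},
\begin{align*}
G+(1-\eta L\tau)|\bm{z}|^2\le{}&\frac{2\Delta}{\eta\tb K}+\eta LH^2\sum_im_i^2\sigma^2+|\bm{e}|^2\\
&+\tfrac14aU_2|\bm{f}|^2+2a(\tau-1)\sigma^2 .
\end{align*}
\end{lemma}

\begin{proof}
Let $\bm{u}_k=\nabla\Ft(\yb_k)$. Since $\bar{\bm{g}}_k=\bar{\bm{z}}_k+\bar{\bm{n}}_k$ and $\E\langle\bm{u}_k,\bar{\bm{n}}_k\rangle=0$, smoothness and \eqref{eq:avg} give
\begin{align}
&\frac{2}{\eta\tb}\,\E\big[\Ft(\yb_{k+1})-\Ft(\yb_k)\big]\le-2\E\langle\bm{u}_k,\bar{\bm{z}}_k\rangle\nonumber\\
&\qquad+\eta L\tb\big(|\bm{z}|_k^2+\E\|\bar{\bm{n}}_k\|^2+2\E\langle\bar{\bm{f}}_k,\bar{\bm{n}}_k\rangle\big).\label{eq:smooth}
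\end{align}
Apply the polarization identity to $\bm{u}_k$ and each entry of $\bm{z}$, and then average:
\begin{equation}\label{eq:polar}
2\E\langle\bm{u}_k,\bar{\bm{z}}_k\rangle=\E\|\bm{u}_k\|^2+|\bm{z}|_k^2-|\bm{e}|_k^2 .
\end{equation}
By orthogonality,
\begin{equation}\label{eq:noise}
\tb\,\E\|\bar{\bm{n}}_k\|^2\le\sum_i\frac{m_i^2\tb_d^2}{\tb\tau_i}\sigma^2\le H^2\sum_im_i^2\sigma^2 .
\end{equation}

The last term of \eqref{eq:smooth} need not vanish, because a local gradient depends on the noise of earlier local steps. Fix $k$ and $i$, drop these indices from the entries, and put $\bm{N}_l=\sum_{j<l}\bm{n}_j$. The gradient $\bm{f}_l$ is orthogonal to all noise entries of iteration $k$ outside this sum, and $\bm{f}_0$ is orthogonal to $\bm{N}_l$. Also $\|\bm{f}_l-\bm{f}_0\|\le\eta L\|\sum_{j<l}\bm{f}_j+\bm{N}_l\|$. Using $\pi_i\le1$ and $(x+y)y\le x^2/4+2y^2$, we get
\begin{align*}
\E\langle\bm{f}_l,\bar{\bm{n}}_k\rangle&=\frac{\pi_i}{\tau_i}\E\langle\bm{f}_l-\bm{f}_0,\bm{N}_l\rangle\\
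&\le\frac{\eta Ll}{\tau_i}\Big(\frac14\sum_{j<\tau_i}\E\|\bm{f}_j\|^2+2\sigma^2\Big).
\end{align*}
The mean of $l/\tau_i$ over $l<\tau_i$ is at most $(\tau-1)/(2\tau)$, so
\begin{equation}\label{eq:cross}
2\eta L\tb\,\E\langle\bar{\bm{f}}_k,\bar{\bm{n}}_k\rangle\le a(\tau-1)\big(\tfrac{\tau}{4}|\bm{f}|_k^2+2\sigma^2\big).
\end{equation}
Insert \eqref{eq:polar}--\eqref{eq:cross} into \eqref{eq:smooth}, use $\tb\le\tau$, and average over $k$.
\end{proof}

The second lemma bounds $\bm{e}$. Note that $\bm{e}$ does not occur on its right-hand side.

\begin{lemma}\label{lem:error}
Under Assumption~\ref{ass},
\begin{align*}
|\bm{e}|^2\le{}&2aU_2|\bm{f}|^2+4a\tau^2\delta^2|\bm{z}|^2+\frac{4a\nu\tau^2}{K}\sum_s\omega_s|\bm{f}|_s^2\\
&+a\big[2(\tau-1)+4\tau H(\delta+\nu R_2)\big]\sigma^2 .
\end{align*}
\end{lemma}

\begin{proof}
Let $\mathbf{V}_t(\bm{x})=\sum_{s<t}\mathbf{S}_s(\bm{x})\mathbf{Q}_{s,t}$. Unrolling \eqref{eq:mix} gives $\mathbf{Y}_t-\yb_t\one^\TT=-\eta\mathbf{V}_t(\bm{g})$. With $t=t(k,d)$, define three linear maps on arrays:
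\begin{gather*}
(T_1\bm{x})_{k,l}^{(i)}=\sum_{j<l}\bm{x}_{k,j}^{(i)},\qquad
(T_2\bm{x})_{k,l}^{(i)}=-\tb\sum_{s=t}^{k-1}\bar{\bm{x}}_s,\\
(T_3\bm{x})_{k,l}^{(i)}=\text{column $d$ of }\mathbf{V}_t(\bm{x}).
\end{gather*}
Applied to $-\eta\bm{g}$, they give $\bm{w}_{k,l}^{(i)}-\bm{y}_t^{(d)}$, $\yb_t-\yb_k$, and $\bm{y}_t^{(d)}-\yb_t$, whose sum is $\bm{w}_{k,l}^{(i)}-\yb_k$. With $T=T_1+T_2+T_3$, smoothness therefore yields $|\bm{e}|^2\le a|T\bm{g}|^2$, and so
\begin{equation}\label{eq:four}
|\bm{e}|^2\le4a\big(|T_1\bm{f}|^2+|T_2\bm{f}|^2+|T_3\bm{f}|^2+|T\bm{n}|^2\big).
\end{equation}

The sums defining $T_1$ and $T_2$ have $l$ terms and at most $\delta$ terms, respectively. We have $\sum_{l<\tau_i}l\le U_2/2$, and each $\bar{\bm{f}}_s=\bar{\bm{z}}_s$ enters $T_2\bm{f}$ only for $s<k\le s+\delta$. By Cauchy--Schwarz,
\[
|T_1\bm{f}|^2\le\tfrac12U_2|\bm{f}|^2,\qquad |T_2\bm{f}|^2\le\tau^2\delta^2|\bm{z}|^2 .
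\]
Cluster $d$ has total weight $\tilde m_d\tb_d/\tb\le\tilde m_d\tau/\tb$ and uses each $t\ge1$ at most $\nu$ times. As $\mathbf{V}_0=\bm{0}$,
\begin{equation}\label{eq:T3}
|T_3\bm{x}|^2\le\frac{\nu\tau}{\tb K}\sum_t\E\|\mathbf{V}_t(\bm{x})\|_{\mt}^2 .
\end{equation}
Cauchy--Schwarz and Jensen's inequality give, respectively,
\begin{gather*}
\|\mathbf{V}_t(\bm{f})\|_{\mt}^2\le r_t\sum_{s<t}\rho_{s,t-1}\|\mathbf{S}_s(\bm{f})\|_{\mt}^2,\\
\E\|\mathbf{S}_s(\bm{f})\|_{\mt}^2\le\tau\tb|\bm{f}|_s^2 .
\end{gather*}
Thus $|T_3\bm{f}|^2\le\frac{\nu\tau^2}{K}\sum_s\omega_s|\bm{f}|_s^2$.

For the noise, second moments add. We have $\E\|\tb\bar{\bm{n}}_s\|^2\le\tau H\sigma^2$ and $\E\|\mathbf{S}_s(\bm{n})\|_{\mt}^2\le\tb H\sigma^2$, whence $\E\|\mathbf{V}_t(\bm{n})\|_{\mt}^2\le\tb H\sigma^2\sum_{s<t}\rho_{s,t-1}^2$. The three parts of an entry of $T\bm{n}$ involve the disjoint sets of iterations $\{k\}$, $[t,k)$, and $[0,t)$. Using \eqref{eq:T3} again,
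\[
|T\bm{n}|^2=\sum_{j=1}^3|T_j\bm{n}|^2\le\Big[\frac{\tau-1}{2}+\delta\tau H+\nu\tau HR_2\Big]\sigma^2 .
\]
Substitute these four bounds into \eqref{eq:four}.
\end{proof}

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and put
\begin{align*}
A_0&=4a\big[\tau-1+\tau H(\delta+\nu R_2)\big],\\
B_0&=a\big[9U_2+16\nu\tau^2R_1\big],\\
C_0&=a\big[3U_2+4\tau^2\delta^2+\tfrac{16}{3}\nu\tau^2\Omega\big].
\end{align*}
If $\eta L\tau+C_0\le1$, then
\begin{equation}\label{eq:main}
G\le\frac{2\Delta}{\eta\tb K}+\eta LH^2\sum_im_i^2\sigma^2+A_0\sigma^2+B_0\kappa^2 .
\end{equation}
\end{theorem}

\begin{proof}
Insert Lemma~\ref{lem:error} into Lemma~\ref{lem:descent} and bound every $|\bm{f}|_k^2$ by \eqref{eq:key}. The $\omega_s$ have maximum $\Omega$ and mean $R_1$. Hence $G+(1-\eta L\tau-C_0)|\bm{z}|^2$ is at most the right-hand side of \eqref{eq:main}.
\end{proof}

We now compare this with Theorem~1 of \cite{source}. With $G$ and $\Delta$ computed for $F$, it asserts that
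\begin{equation}\label{eq:printedlr}
\eta LH\tau+C\le1,\qquad 2aU_2<1
\end{equation}
imply
\begin{equation}\label{eq:printed}
G\le\frac1{U_1}\Big[\frac{2\Delta}{\eta\tau_{\min}K}+\eta LH^2\sum_im_i^2\sigma^2+A\sigma^2+B\kappa^2\Big],
\end{equation}
where $U_1=\frac{1-14aU_2}{1-2aU_2}$, $U_3=\frac{1+4aU_2}{1-2aU_2}$, $U_4=\frac{1+22aU_2}{1-2aU_2}$, and
\begin{align*}
A&=4a\delta^2\tau HU_4+\frac{4a(\tau-1)}{1-2aU_2}+8a\tau HU_3R_2,\\
B&=8a\delta^2\tau HU_4+\frac{24aU_2}{1-2aU_2}+16a\tau HU_3R_1,\\
C&=8a\delta^2\tau U_4+16a\tau^2U_3\,\omega_s/K .
\end{align*}
The index $s$ in $C$ is left free there. The six corrections are:
\begin{enumerate}
\item replace $F$ by $\Ft$;
\item require $14aU_2<1$, so that $U_1>0$;
\item replace $\tau$ by $\tau^2$ in the first term of $C$;
\item replace $\tau H$ by $\tau^2$ in the last term of $B$;
\item replace $\omega_s/K$ by $\Omega$ in $C$;
\item replace $\Delta$ by $\max\{\Delta,0\}$.
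\end{enumerate}

\begin{corollary}\label{cor}
Make these corrections and, if $\nu>1$, multiply the last terms of $A$, $B$, and $C$ by $\nu$. Then Assumption~\ref{ass} and \eqref{eq:printedlr} imply \eqref{eq:printed}.
\end{corollary}

\begin{proof}
We have $0<U_1\le1\le U_3,U_4$ and $\delta\le\delta^2$. So $A_0\le A$, $B_0\le B$, and
\[
C_0\le3aU_2+C/2\le3aU_2+(1-\eta L\tau)/2 .
\]
If $\tau=1$, then $U_2=0$. If $\tau\ge2$, then $(\eta L\tau)^2\le2aU_2<1/4$, so $3aU_2<1/4<(1-\eta L\tau)/2$. In both cases Theorem~\ref{thm} applies. Since $\tb\ge\tau_{\min}$, \eqref{eq:main} implies \eqref{eq:printed} term by term.
\end{proof}

\begin{remark}
Suppose that $\Ft$ is bounded below, $\delta$ is fixed, and $\rho_{s,t-1}\le c\lambda^{t-s}$ with $\lambda<1$. Then $R_1,R_2,\Omega\le c^2/(1-\lambda)^2$. The rate $\eta=1/(L\sqrt K)$ is admissible for large $K$ and gives $G=\mathcal{O}(1/\sqrt K)$, the order claimed in \cite{source}. The quantities $\delta$, $\nu$, $\kappa$, and $\lambda$ enter \eqref{eq:main} only through terms of order $1/K$.
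\end{remark}

\begin{remark}
Let $\chi=\sum_i|\pi_i-m_i|$. The difference $\nabla\Ft-\nabla F=\sum_i(\pi_i-m_i)(\nabla F_i-\nabla F)$ has norm at most $\chi\kappa$. So the average squared gradient of $F$ itself is at most $(\sqrt G+\chi\kappa)^2$. Example~\ref{ex:bias} attains the floor $\chi^2\kappa^2$ in the limit. The floor disappears if every server scales its update by the common factor $\tb$, as in \cite{fednova}. Indeed, the proof works for any scaling factors $\tb_d\in[\tau_{\min},\tau]$, and equal factors give $\Ft=F$.
\end{remark}

\section{Counterexamples}\label{sec:examples}
\subsection{Setup}
This section is not used in the proof. For $j\le6$, Example~$j$ refutes the printed statement, and it still does so if all corrections except the $j$-th are made. Models are scalar, gradients are exact, clients have equal weights, and $L=\nu=1$. Exact gradients satisfy the variance bound for any $\sigma$. Unless stated otherwise, each cluster has one client, $\delta=0$, $y_0=0$, $\sigma=1$, and $\kappa=3/2$. We take the smallest valid $\rho_{s,t-1}$ and write $\operatorname{clip}(w)$ for the projection of $w$ onto $[-1,1]$.

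\subsection{Results}
\begin{example}\label{ex:bias}
This is the objective inconsistency of \cite{fednova}, occurring between clusters. Take $D=2$, all entries of $\mathbf{P}_k$ equal to $1/2$, $\tau_1=1$, $\tau_2=2$, $F_1'=w-1$, $F_2'=w+1$, and $\kappa=1$. One iteration maps $y$ to
\[
y-\tfrac{\eta}{2}\big[(y-1)+(2-\eta)(y+1)\big].
\]
Start at the fixed point $y_0=-(1-\eta)/(3-\eta)$. Then $\Delta=C=0$. As $\eta\to0$, the right side of \eqref{eq:printed} tends to $0$, whereas $F'(y_0)^2\to1/9$.
\end{example}

\begin{example}
Take one client with $F'=w$, $\tau=2$, and $\eta=1/4$. Then \eqref{eq:printedlr} holds and $U_1=-1$, so the right side of \eqref{eq:printed} is negative.
\end{example}

\begin{example}
Take one client with $F'=w$, $\eta=1/(10\tau)$, $K=40$, and the fixed delay $\delta=39$, so that all iterations start from $y_0$. The printed $C$ is $\mathcal{O}(1/\tau)$, so \eqref{eq:printedlr} holds for a large $\tau$. We have $y_K=(1-40b)y_0$ with $b=1-(1-\eta)^\tau>0.09$, hence $\Delta\le0$. As $y_0\to\infty$, the right side of \eqref{eq:printed} stays bounded above, while $G\ge y_0^2/40$.
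\end{example}

\begin{example}
Take $D=2$, $\mathbf{P}_k=\mathbf{I}$, $\tau_1=\tau_2=K$, $\eta=1/(4K^2)$, $F_1'=-1$, and $F_2'=1+\operatorname{clip}(w)$. Let $K\to\infty$. Even the corrected $C$ is at most $U_3/2$, so \eqref{eq:printedlr} eventually holds. Uniformly in $x=k/(4K)$,
\[
\bar y_k=\tfrac12(x+e^{-x}-1)+o(1).
\]
Since $F'=\operatorname{clip}(w)/2$, $G$ has a positive limit and $\Delta\le0$. With the printed $B$, all remaining terms of \eqref{eq:printed} are $\mathcal{O}(1/K)$.
\end{example}

\begin{example}
Take $D=3$, $\mathbf{P}_k=\mathbf{I}$, $\tau=1$, $\eta=K^{-2/3}$, and $\kappa=1/K$. Let $F'=-\max\{\operatorname{clip}(w),0\}$, with client gradients $F'-\kappa$, $F'+\kappa$, and $F'$. For every $s$, the printed $C$ is at most $8\eta^2K\to0$. The first model equals $\kappa((1+\eta)^k-1)$ until it passes $1$, and then grows by $\eta(1+\kappa)$ per iteration. The other two stay in $[-\eta,0]$. Thus $\bar y_k\ge1$ after $\mathcal{O}(K^{2/3}\log K)$ iterations, and $G\to1$. But $\Delta\le\eta(1+\kappa)K/3$, so the right side of \eqref{eq:printed} is at most $2/3+o(1)$.
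\end{example}

The violations in the last two examples are strict for a large fixed $K$. By continuity, they persist when $\mathbf{P}_k$ is given small positive off-diagonal entries.

\begin{example}
Take one cluster with two clients, $\tau_1=1$, $\tau_2=\tau$, $K=1$, $\eta=\tau^{-2}$, and $\sigma=1/\tau$. Let $F_1'=-1+1/(4\tau)$ and $F_2'=1+\operatorname{clip}(w)$, and let $\tau\to\infty$. Then \eqref{eq:printedlr} holds, $F'(0)=1/(8\tau)$, and $\bar g_0=-1/(8\tau)+\mathcal{O}(\tau^{-2})$. Hence $\bar y_1=\eta(1/16+o(1))$, and convexity gives $2\Delta/(\eta\tau_{\min})\le-(1+o(1))/(64\tau)$. The other terms are $\mathcal{O}(\tau^{-2})$, so the right side of \eqref{eq:printed} is eventually negative.
\end{example}

\begin{example}\label{ex:event}
The printed statement also fails if only one cluster contributes in each iteration. Let three clusters take turns, with $\tau=1$ and $F_i(w)=w$. Then $G=1$ and $\Delta=\eta K/3$. For fixed $K$ and $\eta\to0$, the right side of \eqref{eq:printed} tends to $2/3$.
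\end{example}

\section{Conclusions}\label{sec:conclusion}
The corrected convergence bound for asynchronous SD-FEEL follows from one descent inequality and one direct estimate of the model deviation. Keeping the mean square of the corrected gradients removes the need for an error recursion, and the factors $U_1$, $U_3$, and $U_4$ disappear from the result. We have not determined the best dependence on $\nu$. We have also not treated schedules in which clusters contribute at different frequencies, which would change the effective weights again.

\end{document}
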